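\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\newcommand{\Cm}{\mathbb{C}_-}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Sharp Order Barriers for Nonvanishing Gradients in Stiff Neural Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradients computed through a stiff integrator are controlled by the derivative of its stability function $R(z)$. This derivative is known to tend to zero with increasing stiffness, but so does the exact sensitivity. In this paper, we establish a loss of gradients that is due to the integrator alone. Call a zero of $R'$ in the open left half-plane a blind spot. The exact flow has none. We prove that every other A-stable one-step method of order $p$ with $k$ blind spots satisfies $p\le 2k+4$, and $p\le 2k+2$ if it is L-stable. Both bounds are attained for every $k$, and they hold for any number of stages. Thus the gradient vanishes exactly, at finite stiffness, for all A-stable methods of order above four and all L-stable methods of order above two. For an $s$-stage method, the blind spots forced by A-stability lie within $O(s\log s)$ of the origin. Finally, we show that four and two are precisely the highest orders at which one-step least-squares fitting of stable linear systems can be free of spurious stationary points. The proofs use an order star built from the hyperbolic metric.
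\end{abstract}

\maketitle

\begin{quotation}
A solver used to train a stiff differential equation should be stable and accurate, and its output should respond when a rate in the model is changed. We show that these three requirements conflict. Beyond a fixed order of accuracy, every stable one-step approximation has decaying modes at which its output has zero derivative with respect to the rate, although the true solution does not. Training receives no signal there, whatever the data. We determine the smallest possible number of such modes at each order, and give a fourth-order solver that has none.
\end{quotation}

\section*{Introduction}

Neural ordinary differential equations (neural ODEs) \cite{chen} are commonly trained by differentiating a loss through a numerical solver. For stiff dynamics \cite{kim}, the solver is usually an A-stable or L-stable method. High order is attractive, because the order of the solver limits the accuracy of the learned vector field \cite{zhu}.

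Fronk and Petzold \cite{fp} identified the derivative $R'(z)$ of the stability function as the quantity that governs training in this setting. They proved that $|R'(z)|\le 1/|\re z|$ for every A-stable method. They also observed that the exact sensitivity decays exponentially, so that small gradients at large stiffness are a property of the differential equation itself. This leaves a basic question. Does stable integration force a loss of gradients that the exact flow does not suffer, or can a well-designed solver always avoid one?

Later work has approached the difficulty by changing the training objective. Ref.~\onlinecite{chuharski} analyzes derivative matching and collocation, and Ref.~\onlinecite{farenga} develops a simulation-free loss. Ref.~\onlinecite{lu} shows how the integrator distorts learned eigenvalues. Its noise estimate for a learned eigenvalue assumes $R'(z)\ne0$, and its authors point out that this assumption is essential. To our knowledge, it has not been determined at which orders a method can satisfy this assumption for all stable modes.

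In this work, we answer both questions with two sharp order barriers. An A-stable approximation with $R'\neq0$ throughout the left half-plane has order at most four, and an L-stable one has order at most two. Each zero of $R'$ permits exactly two more orders. The stability function need not be rational, and additional stages do not help.

The closest earlier results are of two kinds. The order stars of Wanner, Hairer, and N{\o}rsett \cite{whn,hw} bound the order of an A-stable method by the numbers of zeros and poles of $R$. We borrow their idea of counting sectors at the origin. Their bounds do not count zeros of $R'$, and a bounded analytic function can have many zeros and no critical points. In function theory, the boundary rigidity theorem of Burns and Krantz \cite{bk} has been extended to maps that share the critical points of a maximal Blaschke product \cite{bkr,moucha}. Our reference function $e^z$ is a singular inner function, which those theorems do not cover, and only the number of critical points is prescribed. The comparison of hyperbolic metrics by the maximum principle is due to Ahlfors \cite{ahlfors38}, and its connection with critical points is surveyed in Ref.~\onlinecite{kr}. The new step is to form an order star from two such metrics.

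\section*{Background}

A one-step method applied to $\dot y=\lambda y$ with step $h$ gives $y_{n+1}=R(z)y_n$, where $z=h\lambda$. Complex values of $\lambda$ describe damped oscillations of real planar systems. Let $\Cm=\{z:\re z<0\}$, and write
\[
t=-\re z
\]
throughout. We call $R$ an \emph{A-stable function of order} $p\ge1$ if:
\begin{enumerate}
\item $R$ is analytic in $\Cm$ and near $0$, and $R(\bar z)=\overline{R(z)}$;
\item $|R(z)|\le1$ in $\Cm$;
\item $R(z)=e^z+Cz^{p+1}+O(z^{p+2})$ as $z\to0$, with $C\ne0$.
\end{enumerate}
Among consistent methods, the last condition excludes only $R=e^z$. The classical order of a method is at most $p$, so upper bounds on $p$ also apply to it. Since $R$ is not constant, $|R|<1$ in $\Cm$. We call $R$ \emph{L-stable} if, in addition, $R(x)\to0$ as $x\to-\infty$ along the real axis.

A \emph{blind spot} is a zero of $R'$ in $\Cm$. Blind spots are counted with multiplicity. Since
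\[
\frac{\partial y_n}{\partial\lambda}=nh\,R(z)^{n-1}R'(z)\,y_0,
\]
every differentiable loss that depends on $\lambda$ through $y_1,\dots,y_n$ is stationary at a blind spot, for every data set. Moreover, every neighborhood of a blind spot contains two different rates with identical numerical trajectories.

We use three classical results.
\begin{itemize}
\item[(F1)] A rational A-stable function of order $p$ with $m$ distinct zeros in $\Cm$ satisfies $p\le2m+2$. The Pad\'e approximants to $e^z$ with numerator degree $k$ and denominator degree $k+1$ or $k+2$ are L-stable. They belong to the Radau IIA and Lobatto IIIC methods (Ref.~\onlinecite{hw}, Secs.~IV.4 and IV.5).
\item[(F2)] Every rational A-stable function of order $p$ is the stability function of a B-stable Runge--Kutta method of classical order $p$ (Ref.~\onlinecite{ht}; Ref.~\onlinecite{hw}, Sec.~IV.13).
\item[(F3)] If $f(w)=b_1w+b_2w^2+\cdots$ maps the unit disk injectively into itself, then $|b_2|\le2|b_1|(1-|b_1|)$ (Pick \cite{pick}).
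\end{itemize}

\section*{Exact and Numerical Sensitivities of the Linear Test Equation}

We measure sensitivity in the hyperbolic metric of the unit disk, by setting
\[
\sigma(z)=\frac{2|R'(z)|}{1-|R(z)|^2}.
\]
For the exact flow $e^z$, this expression equals $1/\sinh t$. The logarithm of the ratio of the two sensitivities is
\[
u(z)=\log\bigl(\sigma(z)\sinh t\bigr).
\]
It is a continuous map from $\Cm$ to $[-\infty,\infty)$, it is symmetric under conjugation, and it equals $-\infty$ precisely at the blind spots.

Away from the blind spots, direct differentiation gives Liouville's equation $\Delta\log\sigma=\sigma^2$. The function $1/\sinh t$ satisfies the same equation. Subtracting, we obtain
\begin{equation}\label{pde}
\Delta u=\frac{e^{2u}-1}{\sinh^2t}.
\end{equation}
Hence $u$ has no positive local maximum, and no negative local minimum other than a blind spot. The Schwarz--Pick lemma gives $\sigma\le1/t$, so that
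\begin{equation}\label{growth}
u(z)\le\log\frac{\sinh t}{t}\le t .
\end{equation}
Our order star consists of the two open sets
\[
G=\{z\in\Cm:u(z)>0\},\qquad N=\{z\in\Cm:u(z)<0\}.
\]
The method is more sensitive than the exact flow on $G$, and less sensitive on $N$.

\section*{Asymptotic Behavior of the Sensitivity Ratio}

The order of the method determines the shape of these sets near the origin. A-stability restricts their shape at infinity.

\subsubsection*{Case 1: The Nonstiff Limit ($z\to0$)}

Near $0$, let $\psi=\log R=z+Cz^{p+1}+O(z^{p+2})$. Then $\sigma=|\psi'|/\sinh(-\re\psi)$. Put $z=-re^{i\theta}$ and $c=(-1)^pC$, which is real and nonzero. Uniformly in each sector $|\theta|\le\theta_0<\pi/2$,
\begin{align*}
\log|\psi'|&=(p+1)c\,r^p\cos p\theta+O(r^{p+1}),\\
\log\frac{\sinh(-\re\psi)}{\sinh t}&=c\,r^p\,\frac{\cos(p+1)\theta}{\cos\theta}+O(r^{p+1}).
\end{align*}
The difference of these expressions is
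\begin{equation}\label{local}
u(z)=c\,r^p\bigl(p\cos p\theta+\sin p\theta\tan\theta\bigr)+O(r^{p+1}).
\end{equation}
At $\theta=j\pi/p$, the leading term is $(-1)^jpc\,r^p$. Let $J=\lceil p/2\rceil-1$. For a sufficiently small $r_0>0$, the $2J+1$ segments
\begin{equation}\label{segments}
I_j=\{-re^{ij\pi/p}:0<r\le r_0\},\qquad |j|\le J,
\end{equation}
therefore lie alternately in $G$ and in $N$.

Call a component of $N$ \emph{enclosed} if it is bounded and lies in a sector $|\arg(-z)|\le\theta_0<\pi/2$.

\medskip\noindent\textbf{Lemma 1.} \emph{Every enclosed component of $N$ contains a blind spot.}

\medskip\noindent\emph{Proof.} Let $\Omega$ be such a component. We have $u=0$ on $\partial\Omega\setminus\{0\}$, and $u\to0$ as $z\to0$ in the sector, by \eqref{local}. If $\Omega$ contained no blind spot, then $u$ would extend to a finite continuous function on the closure of $\Omega$. It would attain a negative minimum inside $\Omega$, contradicting \eqref{pde}. \eop

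\subsubsection*{Case 2: The Stiff Limit ($|z|\to\infty$)}

The next lemma is of Denjoy--Carleman--Ahlfors type. Its proof uses Ahlfors' semicircular means \cite{ahlfors37}.

\medskip\noindent\textbf{Lemma 2.} \emph{If $G$ is nonempty, then it is connected and contains real points of arbitrarily large modulus.}

\medskip\noindent\emph{Proof.} Let $D$ be a component of $G$. By \eqref{growth}, $a=\sup_D u/t$ lies in $(0,1]$. Define $v_D=u/a$ on $D$ and $v_D=0$ on $\mathbb{C}\setminus D$. By \eqref{pde} and \eqref{growth}, $v_D$ is continuous and subharmonic in $\mathbb{C}$. It vanishes on the imaginary axis, and $\sup_{\Cm}v_D/t=1$. Set
\[
m_D(r)=\frac{2}{\pi r}\int_{-\pi/2}^{\pi/2}v_D(-re^{i\theta})\cos\theta\,d\theta .
\]
Fix $z\in\Cm$ and write $\zeta=-re^{i\theta}$. Comparison with the Poisson integral of the half-disk gives
\[
v_D(z)\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}
\frac{4(r^2-|z|^2)\,t\,r\cos\theta}{|\zeta-z|^2\,|\zeta+\bar z|^2}\,v_D(\zeta)\,d\theta
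=(1+o(1))\,t\,m_D(r)
\]
as $r\to\infty$. Dividing by $t$ and taking the supremum over $z$, we find
\begin{equation}\label{mean}
\liminf_{r\to\infty}m_D(r)\ge1 .
\end{equation}
If $D'$ were a second component, disjointness would give $v_D+v_{D'}\le t$ in $\Cm$. Then $m_D+m_{D'}\le1$, which contradicts \eqref{mean}. Thus $G$ is connected.

Now suppose that $G\cap\mathbb{R}$ is bounded. Then $v_G$ is bounded on the boundary of each of the two quadrants that make up $\Cm$. Since $v_G=O(|z|)=o(|z|^2)$, the Phragm\'en--Lindel\"of principle for a quadrant shows that $v_G$ is bounded. Hence $m_G(r)\to0$, again contradicting \eqref{mean}. \eop

\section*{Universal Order Barriers for Nonvanishing Sensitivities}

We can now prove the main result.

\subsection*{Theorem 1 (Order Barriers for A-stable and L-stable Schemes)}

Let $R$ be an A-stable function of order $p$ with $k$ blind spots, where $0\le k\le\infty$. Then:
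\begin{itemize}
\item[(a)] $p\le2k+4$.
\item[(b)] If $p\ge2k+3$, then $R(-\infty)=\lim_{x\to-\infty}R(x)$ exists and $(-1)^{k+1}R(-\infty)>0$. In particular, if $R$ is L-stable, then $p\le2k+2$.
\item[(c)] For every finite $k\ge0$, there are Runge--Kutta methods with exactly $k$ blind spots that are A-stable of order $2k+4$, and L-stable of order $2k+2$, respectively.
\end{itemize}

The case $k=0$ of (a) is a rigidity theorem for the exponential. A function that satisfies conditions 1 and 2, has no critical point in $\Cm$, and equals $e^z+O(z^6)$ at the origin must be $e^z$.

\subsection*{Proof}

\emph{Part (a).} We may assume $p\ge3$, so that $J\ge1$. Consider an index $j$ with $|j|<J$ and $I_j\subset N$. Let $\Omega_j$ be the component of $N$ that contains $I_j$.

The neighboring segments $I_{j-1}$ and $I_{j+1}$ lie in $G$, which is open and connected by Lemma 2. Join them by a simple polygonal arc in $G$ that meets them only at its endpoints. Closing this arc along the two segments gives a Jordan polygon $\Gamma_j\subset G\cup\{0\}$. All its vertices except $0$ lie in $\Cm$. Therefore $\Gamma_j$ and its interior lie in a sector $|\arg(-z)|\le\theta_0<\pi/2$.

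The polygon divides a small disk about $0$ into two sectors, one interior and one exterior. The sector that meets the right half-plane is the exterior one. Since $\Gamma_j$ does not meet $N$, it follows that $\Omega_j$ is inside $\Gamma_j$, and that every other segment $I_l\subset N$ is outside. Thus the components $\Omega_j$ are enclosed and distinct. By Lemma 1, each contains a blind spot.

The $2J-1$ segments with $|j|<J$ alternate between $G$ and $N$, so at least $J-1$ of them lie in $N$. Therefore
\begin{equation}\label{count}
k\ge J-1=\lceil p/2\rceil-2,
\end{equation}
which proves (a).

\medskip
\emph{Part (b).} If $p\ge2k+3$, then equality holds in \eqref{count}. There are then exactly $k$ components $\Omega_j$. Each contains exactly one blind spot, which is simple, and there are no other blind spots. Also, only $k$ of the alternating segments $I_{-k},\dots,I_k$ lie in $N$, so $I_{\pm k}\subset G$. Hence the real segment $I_0$ lies in $G$ if $k$ is even, and in $N$ if $k$ is odd.

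We need two observations. First, suppose that a path in $\Cm$ avoids a real point $x_1$ and joins real points on opposite sides of it. Along the path, $\arg(z-x_1)$ changes by an odd multiple of $\pi$. The path and its mirror image thus form a closed curve with odd winding number about $x_1$. Consequently $x_1$ lies in a bounded component of the complement of this curve, whose closure is contained in $\Cm$. We say that the curve \emph{surrounds} $x_1$.

Second, for $x<0$ define
\[
\phi(x)=2\artanh R(x)-2\artanh e^x .
\]
Consistency gives $\phi(x)\to0$ as $x\to0^-$. Wherever $R'(x)>0$, we have
\begin{equation}\label{phi}
\phi'(x)=\frac{e^{u(x)}-1}{\sinh|x|}.
\end{equation}

Let $k$ be even, and suppose that some real point $x_1$ lies in $N$. Since $I_0\subset G$, Lemma 2 gives a path in $G$ joining real points on opposite sides of $x_1$. So a curve in $G$ surrounds $x_1$, and the component of $N$ containing $x_1$ has compact closure in $\Cm$. This component is enclosed. It differs from each $\Omega_j$, because these accumulate at $0$. Lemma 1 then gives an additional blind spot, which is impossible.

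Hence $u\ge0$ on the negative axis. In particular $R'$ does not vanish there, so $R'>0$ and $R(-\infty)$ exists. By \eqref{phi}, $\phi$ is nondecreasing, and it is strictly increasing on $I_0$. Thus $\phi(x)\le\phi(-r_0)<0$ for $x\le-r_0$. Letting $x\to-\infty$ gives $R(-\infty)\le\tanh(\phi(-r_0)/2)<0$.

Let $k$ be odd. The component $\Omega_0$ is symmetric, so its only blind spot $x_0$ is real. For $j\ne0$, the mirror image of $\Omega_j$ is the different component $\Omega_{-j}$, so $\Omega_j$ has no real points. Thus $x_0$ is the only real blind spot. As it is simple, $R'>0$ on $(x_0,0)$ and $R'<0$ on $(-\infty,x_0)$.

Suppose that $u(x_1)>0$ for some $x_1\in(x_0,0)$. A path in $\Omega_0$ joins $x_0$ to a point of $I_0$ to the right of $x_1$. So a curve in $N$ surrounds $x_1$, and $u$ has a positive local maximum, contradicting \eqref{pde}. Hence $u\le0$ on $(x_0,0)$, and \eqref{phi} gives $\phi(x_0)\ge0$. We conclude that
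\[
R(-\infty)>R(x_0)\ge e^{x_0}>0 .
\]

\medskip
\emph{Part (c), L-stable methods.} Let $R$ be the Pad\'e approximant with numerator degree $k$ and denominator degree $k+d$, where $d\in\{1,2\}$. Its order is $2k+d$. By (F1), its $k$ zeros $\alpha_i$ are simple and lie in $\Cm$, and its poles $\beta_i$ lie in the open right half-plane. Therefore
\[
\frac{R'(z)}{R(z)}=\sum_i\frac1{z-\alpha_i}+\sum_i\frac1{\beta_i-z}
\]
has positive real part on the imaginary axis. It is asymptotic to $-d/z$ at infinity, so it avoids $(-\infty,0]$ on the boundary of every large left half-disk. By the argument principle, it has as many zeros as poles in $\Cm$, namely $k$. The case $d=2$ is the Lobatto IIIC method of order $2k+2$.

\medskip
\emph{Part (c), A-stable methods.} Put $w=1/z$, which also ranges over $\Cm$, and write
\begin{equation}\label{cayley}
R(z)=\frac{2F(w)+1}{2F(w)-1}.
\end{equation}
The exact flow corresponds to $F_*(w)=\frac12\coth\frac1{2w}$. With $a_j=1/(16j^2-4)$, define
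\[
F[\varepsilon]=w+\cfrac{a_1}{w+\cfrac{a_2}{\ddots+\cfrac{a_k}{w+\varepsilon}}},
\]
where $F[\varepsilon]=w+\varepsilon$ if $k=0$. Lambert's continued fraction for $\coth$ gives $F_*=F[\varepsilon_*]$, with $\varepsilon_*=a_{k+1}/w+O(w^{-3})$ as $w\to\infty$. For $\gamma>0$, we take $F=F[\varepsilon]$ with
\begin{equation}\label{eps}
\varepsilon(w)=\frac{a_{k+1}}{w+\gamma^2/(w-2\gamma)}
=a_{k+1}\left(\frac1{w-\gamma}-\frac{\gamma}{(w-\gamma)^2}\right).
\end{equation}
The first form shows that $\varepsilon$, and hence $F$, maps $\Cm$ into itself. So \eqref{cayley} is A-stable. It also shows that $\varepsilon-\varepsilon_*=O(w^{-3})$. Each level of the fraction multiplies this difference by $O(w^{-2})$, and so does \eqref{cayley}. Thus $R(z)-e^z=O(z^{2k+5})$. The second form gives
\begin{equation}\label{small}
|\varepsilon|\le\frac{2a_{k+1}}{\gamma},\qquad|\varepsilon'|\le\frac{3a_{k+1}}{\gamma^2}\qquad(\re w\le0).
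\end{equation}

It remains to count the zeros of $F'$ in $\Cm$. We have
\[
F=\frac{P_k+\varepsilon P_{k-1}}{Q_k+\varepsilon Q_{k-1}},
\]
where $(P_{-1},Q_{-1})=(1,0)$, $(P_0,Q_0)=(w,1)$, and both sequences satisfy $X_j=wX_{j-1}+a_jX_{j-2}$. The determinant $\kappa=P_{k-1}Q_k-P_kQ_{k-1}$ is a nonzero constant. So the numerator and denominator have no common zero, and the denominator does not vanish in $\Cm$, where $F$ is finite. Differentiating,
\begin{equation}\label{wronskian}
(Q_k+\varepsilon Q_{k-1})^2F'=W+\varepsilon W_1+\varepsilon^2W_2+\kappa\varepsilon'.
\end{equation}
Here $W=P_k'Q_k-P_kQ_k'$, and $W_1,W_2$ are polynomials of degree at most $2k$ that do not depend on $\gamma$.

The polynomial $W$ is even and monic of degree $2k$. The rational map $F[0]=P_k/Q_k$ sends each of the open left and right half-planes into itself. It is therefore locally injective at every point of the imaginary axis, including its poles, so $W$ has no imaginary zeros. Hence $W$ has exactly $k$ zeros in $\Cm$. Moreover, $|W|/(1+|w|)^{2k}$ is bounded away from zero on the imaginary axis and for large $|w|$. By \eqref{small} and Rouch\'e's theorem on large half-disks, \eqref{wronskian} has exactly $k$ zeros in $\Cm$ when $\gamma$ is large enough. The order is then exactly $2k+4$ by (a), and (F2) supplies the Runge--Kutta method. \eop

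\section*{Universal Bound on the Location of the Blind Spots}

Theorem 1 would have little bearing on computation if a method of fixed size could place all its blind spots arbitrarily far away. This is impossible above order four. Recall that the stability function of an $s$-stage Runge--Kutta or Rosenbrock method is rational of degree at most $s$.

\subsection*{Theorem 2 (Blind Spots Occur at Bounded Stiffness)}

There is an absolute constant $K$ such that every rational A-stable function of degree $s$ and order $p\ge5$ has at least $\lceil p/2\rceil-2$ blind spots with
\[
|z|\le Ks\log(2s).
\]

For each fixed $p$, this is optimal up to the logarithm. Indeed, $R(z/n)^n$ has order $p$ and degree $ns$, and each of its blind spots is $n$ times a zero of $RR'$.

\subsection*{Proof}

We construct a rectangle that contains all the components $\Omega_j$ from the proof of Theorem 1(a). Let $H=1/\sigma$ and $g=R''/R'$. Then $G=\{H<\sinh t\}$ and $N=\{H>\sinh t\}$. Differentiating $H=(1-|R|^2)/(2|R'|)$ gives
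\begin{equation}\label{gradH}
|\nabla H|\le1+|g|H .
\end{equation}

\emph{Choice of the sides.} Let $\zeta_i$ be the zeros and poles of $R'$, repeated by multiplicity. There are at most $4s$ of them, and $|g(z)|\le\sum_i|z-\zeta_i|^{-1}$. Take $T=K_0s\log(2s)$, with an absolute constant $K_0$ so large that $T\ge192s(1+\log T)\ge192$.

For real $b$, the integral of $\min(1,|y-b|^{-1})$ over an interval of length $T$ is at most $2+2\log T$. By averaging, given at most $4s$ real numbers $b_i$, every such interval contains a point $y$ with $\sum_i|y-b_i|^{-1}\le1/24$. Each distance $|y-b_i|$ is then at least $24$, so the sum stays below $1/12$ within distance $5$ of $y$.

Apply this to the numbers $\im\zeta_i$ and $-\re\zeta_i$, and use symmetry. We obtain $Y,X_1\in[T,2T]$ and $X_2\in[3T,4T]$ such that $|g|\le1/12$ on the strips $|\im z\pm Y|\le5$ and on the lines $t=X_1$ and $t=X_2$. For $l=1,2$, let $B_l$ be the rectangle $0\le t\le X_l$, $|\im z|\le Y$.

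\emph{The left side.} The set $G$ is connected, unbounded, and accumulates at $0$. It therefore meets $\partial B_1$, at a point where $H<\sinh2T$. This point can be joined to any point on the left side of $B_2$ by a path in $\Cm$ of length at most $10T$ along the sides of the two rectangles. On this path, \eqref{gradH} gives $|\nabla\log(H+12)|\le1/12$. At the endpoint,
\[
H\le(\sinh2T+12)\,e^{5T/6}<\sinh3T\le\sinh X_2 .
\]
So the left side of $B_2$ lies in $G$.

\emph{The horizontal sides.} On the half-line $z=-t+iY$, $t>0$, we claim that
\begin{equation}\label{crossing}
H=\sinh t\quad\Longrightarrow\quad\partial_tH<\cosh t .
\end{equation}
For $t\ge1$, this follows from \eqref{gradH}, since $1+\frac1{12}\sinh t<\cosh t$.

For $t<1$, consider the half-disk $U=\{z\in\Cm:|z-iY|<5\}$. In $U$ we have $|\arg(R'(z)/R'(iY))|\le5/12<\pi/2$. Since $U$ is convex, $R$ is injective on $U$. Let $\rho$ be the density of the hyperbolic metric of $U$, with curvature $-1$. Composing $R$ with a Riemann map of $U$ and a disk automorphism, we can write (F3) in the invariant form
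\[
|\nabla\log(\sigma/\rho)|\le2(\rho-\sigma).
\]
With $\xi=iY-z$, the function $\xi/(25-\xi^2)$ maps $U$ conformally onto the right half-plane. On our half-line this gives $\rho=(25+t^2)/(t(25-t^2))$. Hence
\[
\frac{\partial_tH}{H}\le2\rho-\frac{\partial_t\rho}{\rho}-\frac2H
=\frac3t+\frac{4t^3}{625-t^4}-\frac2H .
\]
If $H=\sinh t$ and $t<1$, then $\sinh t<1.2\,t$ yields
\[
\partial_tH\le\frac{3\sinh t}{t}-2+\frac{t^4}{130}.
\]
This proves \eqref{crossing}, because
\[
\cosh t+2-\frac{3\sinh t}{t}=\sum_{n\ge2}\frac{2n-2}{(2n+1)!}\,t^{2n}\ge\frac{t^4}{60}.
\]

Suppose now that $-t_0+iY\in N$. Then $H>\sinh t$ for all $0<t\le t_0$, since otherwise the last zero of $H-\sinh t$ before $t_0$ would violate \eqref{crossing}. The component of $N$ containing this point therefore accumulates at $iY$, and it is not enclosed. The same holds on the mirror half-line.

The components $\Omega_j$ are enclosed and accumulate at $0$, and we have shown that they do not meet $\partial B_2$. They lie in $B_2$, where $|z|\le5T$. Each contains a blind spot, and there are at least $\lceil p/2\rceil-2$ of them. \eop

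\section*{Analytical Results for Stiff Integrators and Training Losses}

For $k=0$, the construction in Theorem 1(c) already works with $\gamma=1$. It gives the fourth-order A-stable function
\begin{equation}\label{method}
R(z)=\frac{12-18z+z^2+4z^3}{12-30z+25z^2-8z^3}.
\end{equation}
Here $F=w+\varepsilon$, and \eqref{small} gives $|\varepsilon|\le1/6$ and $|F'-1|\le1/4$. So $F$ is injective on $\Cm$, and hence so is $R$. Furthermore, $R'(z)=4F'/(2-z+2z\varepsilon)^2$ and $|2z\varepsilon|\le|2-z|/3$. It follows that
\[
\frac13\cdot\frac{4}{|2-z|^2}\le|R'(z)|\le3\cdot\frac{4}{|2-z|^2}\qquad(z\in\Cm).
\]
The sensitivity of \eqref{method} is thus within a factor of three of that of the trapezoid rule on the whole half-plane. Its limit $R(-\infty)=-1/2$ is negative, as Theorem 1(b) requires.

Table~\ref{tab} lists the blind spots of several methods. The proof of Theorem 1(c) shows that all Radau IIA and Lobatto IIIC methods have the fewest blind spots possible for L-stable methods of their order.

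\begin{table}[h]\centering
\begin{tabular}{l@{\hskip 1.5em}c@{\hskip 1.5em}c@{\hskip 1.5em}c@{\hskip 1.5em}l}
\toprule
Method & $p$ & L-stable & Least possible $k$ & Blind spots\\
\midrule
Backward Euler & 1 & yes & 0 & none\\
Trapezoid & 2 & no & 0 & none\\
Lobatto IIIC, 2 stages & 2 & yes & 0 & none\\
Radau3 & 3 & yes & 1 & $-3-3\sqrt3$\\
Gauss, 2 stages & 4 & no & 0 & $-2\sqrt3$\\
Eq.~\eqref{method} & 4 & no & 0 & none\\
Radau5 & 5 & yes & 2 & $\approx-4.81,\ -17.73$\\
\bottomrule
\end{tabular}
\caption{Blind spots of stiff integrators, and the least number allowed by Theorem 1 for the same order and stability class. The Radau5 entries are the negative roots of $z^4+16z^3-48z^2-240z+1200$.}
\label{tab}
\end{table}

These points can trap an optimizer. The Radau5 function has a local maximum $R\approx0.063$ on the real axis at $z\approx-17.73$. For exact data from any real rate with $-2.7<z_*<0$, this point is a strict local minimum, over real $z$, of the loss $\sum_{n=1}^M(R(z)^n-e^{nz_*})^2$.

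We now turn to systems. Fit $\dot y=Ay$ to exact one-step data from $\dot y=A_*y$, with the standard basis vectors as initial states. Both matrices are real and stable, meaning that their eigenvalues lie in $\Cm$. The least-squares loss is
\[
\mathcal{L}(A)=\|R(hA)-e^{hA_*}\|_F^2 .
\]
A stable matrix $A$ is a \emph{spurious stationary point} if $\nabla\mathcal{L}(A)=0$ and $\mathcal{L}(A)>0$.

\subsection*{Corollary (Highest Order Without Spurious Stationary Points)}

The highest order of an A-stable function for which $\mathcal{L}$ has no spurious stationary point, in any dimension and for any $A_*$, is four. For L-stable functions it is two. Above these orders, spurious stationary points occur in dimension two, even for data that the discrete model can fit exactly.

\subsection*{Proof}

Above the stated orders, Theorem 1 gives a blind spot $z_0$. Identify $a+ib$ with the matrix $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$, and let $A_0=z_0/h$. Choose a real $x<0$ with $R(x)>0$ and $R(x)\ne R(z_0)$. Let $A_*=h^{-1}\log R(x)\,I$. Then $\mathcal{L}(xI/h)=0<\mathcal{L}(A_0)$.

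The loss is invariant under conjugation by rotations, and such conjugations fix $A_0$. So $\nabla\mathcal{L}(A_0)$ commutes with all rotations, and it is itself a matrix of the form $a+ib$. The derivative of $\mathcal{L}$ at $A_0$ in every such direction vanishes, because $R'(z_0)=0$. Hence $\nabla\mathcal{L}(A_0)=0$.

Conversely, let $R$ be injective on $\Cm$. The eigenvalues of the Fr\'echet derivative of $Z\mapsto R(Z)$ are the divided differences of $R$ at pairs of eigenvalues of $Z$ (Ref.~\onlinecite{higham}, Theorem 3.9). These are nonzero for stable $Z$, so the derivative is invertible. Then $\nabla\mathcal{L}(A)=0$ forces $R(hA)=e^{hA_*}$. This applies to \eqref{method}. It also applies to the L-stable second-order function $1/(1-z+z^2/2)$, which takes equal values at $z_1\ne z_2$ only if $z_1+z_2=2$. \eop

\section*{Discussion}

The vanishing gradient problem for stiff neural ODEs has two parts. The decay of sensitivities at large stiffness \cite{fp} is shared with the exact flow. Blind spots are created by the discretization, and their smallest possible number is now known: for $p\ge3$, it is $\lceil p/2\rceil-2$ for A-stable methods of order at least $p$, and $\lceil p/2\rceil-1$ for L-stable ones.

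The obstruction appears on linear vector fields, so it concerns any model class that contains them. Reparameterizing the rate cannot remove it, by the chain rule. Neither can dividing an observation interval into fixed, unequal substeps: for fractions $\tau_i>0$ with sum one, $\prod_iR(\tau_iz)$ is again A-stable of order $p$. A solver designer must either accept blind spots, evaluate the exponential exactly, or stay within the barriers. Equation \eqref{method} shows that giving up L-stability raises the attainable order from two to four, while still damping the stiffest modes.

These results have limits. A blind spot is stationary for the loss of a single mode, but it need not be a local minimum, and we make no claim about how often the training of a nonlinear network approaches one. Theorem 2 does not locate the additional blind spot forced by L-stability, and we do not know whether its logarithm can be removed. Multistep methods, and step sizes that depend on the parameters, are outside our setting. It would be useful to know whether either offers a practical way past the barriers.

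\begin{thebibliography}{99}
\bibitem{chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud, ``Neural ordinary differential equations,'' Adv. Neural Inf. Process. Syst. \textbf{31} (2018).
\bibitem{kim} S. Kim, W. Ji, S. Deng, Y. Ma, and C. Rackauckas, ``Stiff neural ordinary differential equations,'' Chaos \textbf{31}, 093122 (2021).
\bibitem{zhu} A. Zhu, P. Jin, B. Zhu, and Y. Tang, ``On numerical integration in neural ordinary differential equations,'' arXiv:2206.07335.
\bibitem{fp} C. Fronk and L. Petzold, ``The vanishing gradient problem for stiff neural differential equations,'' arXiv preprint (August 2025).
\bibitem{chuharski} J. Chuharski, T. Xenakis, S. Murali, A. Edelman, and C. V. Rackauckas, ``Overcoming stiffness barriers in neural ODE training,'' arXiv:2612.50038.
\bibitem{farenga} N. Farenga and A. Manzoni, ``Learning to evolve by matching velocities,'' arXiv:2611.00448.
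\bibitem{lu} B.-Z. Lu and R. Tsai, ``Artifacts of numerical integration in learning dynamical systems,'' arXiv:2507.14491.
\bibitem{whn} G. Wanner, E. Hairer, and S. P. N{\o}rsett, ``Order stars and stability theorems,'' BIT \textbf{18}, 475--489 (1978).
\bibitem{hw} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed. (Springer, 1996).
\bibitem{bk} D. M. Burns and S. G. Krantz, ``Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary,'' J. Amer. Math. Soc. \textbf{7}, 661--676 (1994).
\bibitem{bkr} F. Bracci, D. Kraus, and O. Roth, ``A new Schwarz--Pick lemma at the boundary and rigidity of holomorphic maps,'' Adv. Math. \textbf{432}, 109262 (2023).
\bibitem{moucha} A. Moucha, ``A Burns--Krantz type theorem for Blaschke products,'' arXiv:2505.21346.
\bibitem{ahlfors38} L. V. Ahlfors, ``An extension of Schwarz's lemma,'' Trans. Amer. Math. Soc. \textbf{43}, 359--364 (1938).
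\bibitem{kr} D. Kraus and O. Roth, ``Critical points, the Gauss curvature equation and Blaschke products,'' in \emph{Blaschke Products and Their Applications} (Springer, 2013), pp. 133--157.
\bibitem{ht} E. Hairer and H. T\"urke, ``The equivalence of B-stability and A-stability,'' BIT \textbf{24}, 520--528 (1984).
\bibitem{pick} G. Pick, ``\"Uber die konforme Abbildung eines Kreises auf ein schlichtes und zugleich beschr\"anktes Gebiet,'' Sitzungsber. Akad. Wiss. Wien \textbf{126}, 247--263 (1917).
\bibitem{ahlfors37} L. V. Ahlfors, ``On Phragm\'en--Lindel\"of's principle,'' Trans. Amer. Math. Soc. \textbf{41}, 1--8 (1937).
\bibitem{higham} N. J. Higham, \emph{Functions of Matrices: Theory and Computation} (SIAM, 2008).
\end{thebibliography}

\end{document}
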